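# LARCH: Lookahead and Restarts with Cholesky Screening Find Near-Optimal Piecewise Linear Trees in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solvers for depth-$d$ piecewise linear regression trees on $k$ features may examine $k^{\Theta(d)}$ nodes. Lookahead methods such as CLARITree run in polynomial time and are often close to optimal, but they carry no guarantee against the optimum. We give a lookahead algorithm with such a guarantee in a smoothed model. An adversary chooses the responses and a tree of any shape, and the responses in each leaf receive a small common Gaussian shift. The features may be strongly dependent, provided that no split is almost determined by the other features. For a fixed level of dependence and a fixed number of thresholds per feature, the algorithm matches the hidden tree's training objective in time polynomial in $k$ and $2^d$. It also properly learns smoothed trees of any depth in polynomial time. CLARITree can miss almost all of the signal in the same model.

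## 1 Introduction

Regression trees have been grown greedily since Morgan and Sonquist (1963), first with constant leaves (Breiman et al., 1984) and later with linear ones (Quinlan, 1992). Exact dynamic programming finds better trees (Zhang et al., 2023; van den Bos et al., 2024), but its worst-case cost has the depth in the exponent of the number of features.

Wang et al. (2026) ask for algorithms that are as accurate as exact search and scale like greedy induction. Their method, CLARITree, scores each split by completing the tree greedily. They prove that it dominates the greedy tree, and they observe that it is close to optimal on benchmarks. This leaves open whether any fast method is *provably* close to optimal.

A worst-case guarantee is unlikely. Even on uniform binary features it would solve the noisy $d$-sparse parity problem, for which statistical query algorithms need $k^{\Omega(d)}$ time (Blum et al., 1994). That example relies on exact cancellation among leaf values, which small random perturbations destroy. Perturbation alone does not tell us how to search, however. When features are correlated, $k^{\Omega(d)}$ wrong paths can show stronger signals than the right one.

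*We show that optimal regression trees with slightly perturbed intercepts can be matched in polynomial time, without any independence, Markov or mixing assumption on the features.* The algorithm is LARCH (**L**ookahead **A**nd **R**estarts with **CH**olesky screening).

We make three contributions.

1. LARCH builds a short list that contains the nodes of the hidden tree, whatever its shape and whatever the unperturbed responses (Theorems 5.1 and 5.2). The exponent of $k$ in the runtime does not depend on the depth.
2. Dynamic programming on this list gives a near-optimal training objective (Theorem 5.3). It also gives a polynomial-time proper learner that uses no more leaves than the target (Corollary 5.4).
3. We prove that CLARITree has no such guarantee, even under perturbations as large as the signal (Theorem 5.5).

## 2 Related Work

**Greedy Regression Trees.** Greedy induction learns logarithmic-size juntas under smoothed product distributions (Brutzkus et al., 2020), but it can fail there on general trees (Blanc et al., 2021a). Tan et al. (2024) describe the sparse functions that defeat it. They ask whether optimization-based methods can provably do better in polynomial time.

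**Optimal Decision and Regression Trees.** Our last step is the usual dynamic program over boxes (Nijssen and Fromont, 2007; van den Bos et al., 2024). Boolean trees with $s$ leaves can be learned in time $k^{O(\log s)}$ (Ehrenfeucht and Haussler, 1989). Under a lattice assumption, this is nearly the best distribution-free bound (Vardi, 2026). Blanc et al. (2021b) learn trees properly in almost polynomial time, using uniform features and membership queries.

**Approximately Optimal Strategies.** CLARITree builds on the lookahead method of Babbar et al. (2025). Smoothed analysis (Spielman and Teng, 2004) of tree learning has mostly perturbed the feature distribution. Kalai and Teng (2008) learn trees improperly under smoothed product distributions. Chandrasekaran and Klivans (2025) learn logarithmic-size juntas under Markov random fields with smoothed external fields. Without smoothing, low-degree regression takes quasipolynomial time under high-temperature models (Chandrasekaran et al., 2026). Jackson and Servedio (2005) randomize the entire tree and assume uniform features.

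We perturb real-valued leaves, so our model is formally incomparable with these. We know of no published polynomial-time guarantee for perturbed trees of arbitrary shape under dependence as general as ours.

**Borrowed Techniques.** We grow a candidate list level by level, as Kalai and Teng do. We add noise to limit adaptivity, as in Dwork et al. (2015) and Tian and Taylor (2018). Our screening problem is a log-sum-exp smoothing (Nesterov, 2005) of the dual of a constrained Lasso. We bound its degrees of freedom with Stein's identity (Stein, 1981; compare Tibshirani and Taylor, 2012). The use of $\sqrt d$ blocks to limit a compounding loss of precision is analogous to Saks and Zhou (1999).

## 3 Preliminaries and Notation

The data are $x_1,\dots,x_n\in\mathbb R^k$ and $y\in\mathbb R^n$. On $\mathbb R^n$ we use the inner product $\langle u,v\rangle=\frac1n\sum_i u_iv_i$ and its norm $\|\cdot\|$. Gradients and Hessians refer to this inner product.

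As in Wang et al., feature $f$ has a pool of $T_f\le T$ thresholds; their main experiments use $T=20$. We take the pools as fixed in advance. They divide feature $f$ into bins $0,\dots,T_f$.

A *box* $B$ specifies a nonempty interval of bins $I_f$ for each feature. Its *support* $\operatorname{supp}B$ is the set of features whose interval is not the full range. A split divides one interval into two nonempty intervals and produces two *children*. Every tree node is a box.

Let $\mathbf 1_B\in\mathbb R^n$ indicate the rows in $B$. The *mass* of $B$ is $\|\mathbf 1_B\|^2$, and $z_B=\mathbf 1_B/\|\mathbf 1_B\|$. At most
$$N=\bigl(k(T+1)^2\bigr)^d$$
boxes have support size at most $d$. For $p\in(0,1]$, let $\mathcal B$ be the set of those with mass at least $p$.

The objective is that of Wang et al., with the squared error averaged over the rows:
$$\operatorname{Obj}_y(\mathcal T)=\sum_{\text{leaves }\ell}\Bigl(\lambda+\min_{\beta_0,\beta}\Bigl\{\frac1n\sum_{x_i\in\ell}(y_i-\beta_0-x_i^\top\beta)^2+\kappa\|\beta\|_2^2\Bigr\}\Bigr).$$
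Its minimum over all trees of depth at most $d$ is $\operatorname{OPT}(y)$.

**Smoothed Instances.** After seeing the rows, an adversary chooses any $y^0$ with $\|y^0\|\le1$ and any tree $\mathcal T^*$ with at most $s$ leaves. The algorithm sees the rows and
$$y=y^0+\sigma\sum_{\ell\text{ leaf of }\mathcal T^*}g_\ell\mathbf 1_\ell,\qquad g_\ell\overset{\text{iid}}\sim\mathcal N(0,1),\quad 0<\sigma\le1.\tag{1}$$
The vector $y^0$ contains all leaf slopes, observation noise and misspecification. The shifts follow the hidden tree, so the algorithm cannot apply them itself.

**Overlap.** Let $0<\delta\le\frac12$. A feature distribution has *$\delta$-overlap* if the lowest and the highest bin of each feature both have conditional probability at least $\delta$, given the bins of all other features. For binary features this is the $\delta$-unbiased condition of Klivans and Meka (2017). It holds for:

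- Ising models of bounded width, including those that mix slowly;
- any distribution whose features are each replaced, independently and with constant probability, by a value in a uniformly random bin (for fixed $T$);
- the correlated Gaussian design of Wang et al., with bounded thresholds (Appendix C).

It fails for duplicated features and for complete one-hot encodings.

## 4 Algorithm Details

### 4.1 LARCH Framework

LARCH grows a list of boxes and repeatedly screens it. Screening fits a regularized regression on the candidate indicators. It keeps $B$ if moving the responses along $z_B$ would barely change the residual. The kept boxes lie near a low-dimensional subspace, and overlap forces them to be few. A node of $\mathcal T^*$ is usually kept because its coefficient in (1) is random.

The difficulty is that the candidates were chosen using the same responses, so this randomness may already have been used up. We therefore screen with a sequence of noisy copies of $y$, each much more precise than the last. Every round then finds some randomness left.

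Each round multiplies the required precision by at least $\log N\ge d$. Using one round per level would cost $d^{\Omega(d)}$, which is not polynomial in $2^d$. LARCH avoids this by *restarting*. From each listed box it runs a separate lookahead through $\sqrt d$ levels, beginning again at the noisiest copy. This is valid because the lookahead from a true node does not depend on how that node was found. An outer loop screens the union of these lookaheads, and $O(\sqrt d)$ copies suffice in all.

### 4.2 LARCH Implementation

The inputs include $d,s,\sigma,p,\delta$ and a failure probability $\gamma\in(0,1)$. Set
$$b=\lceil\sqrt d\rceil,\qquad c=\lceil1/\delta\rceil,\qquad \alpha^2=\frac1{20c},\qquad q=\frac14\Bigl(\frac{\gamma}{6s(b+1)}\Bigr)^{1/b},$$
$$\Lambda=\Bigl(1+\sqrt{2\log\bigl(6(s+4bN)/\gamma\bigr)}\Bigr)^2,\qquad A=\frac{8\Lambda}{\alpha^2q},$$
$$\eta_j=\sigma\sqrt{p/s}\;A^{-j},\qquad m=\Bigl\lceil\frac{144\,bs}{\gamma\,\eta_{4b}^2}\Bigr\rceil .$$

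**Algorithm 1.** `LARCH`: restarted lookahead.

1. For $j=1,\dots,4b$, draw independent $\xi_j\sim\mathcal N(0,nI_n)$ and set $Y_j=y+\eta_j\xi_j$.
2. Set $L\gets\{\text{root}\}$.
3. For $j=2b+1,\dots,4b$, set $Z\gets\bigcup_{B\in L}\texttt{Rollout}(B)$ and $L\gets L\cup\texttt{Screen}(Z,j)$.
4. Return the tree of depth at most $d$ that minimizes $\operatorname{Obj}_y$ among those whose internal nodes all lie in $L$.

**Algorithm 2.** `Rollout`$(B)$: lookahead from one box.

1. Set $E\gets\{B\}$.
2. For $j=1,\dots,2b$, let $Z$ be the set of boxes in $\mathcal B$ that are children of a box in $E$, and set $E\gets E\cup\texttt{Screen}(Z,j)$.
3. Return $E$.

**Algorithm 3.** `Screen`$(Z,j)$: screening by sensitivity.

1. If $Z$ is empty, return $\emptyset$. Otherwise define
$$\Phi(v)=\log\Bigl(\frac1{|Z|}\sum_{B\in Z}\cosh\frac{\langle v,z_B\rangle}{\eta_j}\Bigr),\qquad r=\arg\min_v\Bigl\{\tfrac12\|Y_j-v\|^2+\Phi(v)\Bigr\},\qquad K=\nabla^2\Phi(r).$$
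2. Estimate $\operatorname{df}=\operatorname{tr}\bigl(K(I+K)^{-1}\bigr)$ to within $m/8$. For each $B\in Z$, estimate $\operatorname{sens}(B)=\langle z_B,(I+K)^{-1}z_B\rangle$ to within $\alpha^2/8$.
3. If the estimate of $\operatorname{df}$ exceeds $3m/8$, return $\emptyset$. Otherwise return the boxes whose estimated sensitivity is at most $3\alpha^2/8$.

All rollouts share $Y_1,\dots,Y_{2b}$. The noise is scaled so that $\langle\xi_j,v\rangle\sim\mathcal N(0,\|v\|^2)$.

**Remark 4.1 (Cost of Screening).** Gradient descent and one Cholesky factorization implement `Screen` deterministically in $|Z|\,n^3m^{O(1)}$ operations. We count real arithmetic, elementary functions and Gaussian draws at unit cost.

This remark is proved in Appendix A.

## 5 Theoretical Analysis

We first bound the runtime and then turn to accuracy. Write $Q=2^dsT/(\sigma p\gamma)$. Constants in $O(\cdot)$ are absolute, and $k^{o(1)}$ denotes a factor that depends only on $k$ and $\delta$.

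**Complexity Analysis.**

**Theorem 5.1 (Runtime for LARCH).** There is an $n_0=Q^{O(1)}k^{o(1)}$ with the following property. Draw $n\ge n_0$ rows independently from any distribution with $\delta$-overlap. With probability at least $1-\gamma$ over the rows, for all responses and all internal randomness,
$$|L|\le(T+1)^{2d}\,Q^{O(1/\delta)}k^{o(1)},$$
and LARCH runs in time
$$n^3\,k^{3+o(1)}\,(T+1)^{O(d)}\,Q^{O(1/\delta)}.$$

For fixed $T$ and $\delta$, this is polynomial at depth $d=O(\log k)$, where exhaustive search takes $k^{\Theta(\log k)}$ time. The proof is in Appendix B.1.

**Accuracy Analysis.** The main accuracy statement makes no assumption on the features.

**Theorem 5.2 (LARCH Lists the Hidden Nodes).** Fix any rows, any $y^0$ and any $\mathcal T^*$ as in (1). With probability at least $1-\gamma$ over $g$ and the $\xi_j$, the list $L$ contains every node of $\mathcal T^*$ of depth at most $d$ and mass at least $p$.

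We may take $\mathcal T^*$ to be an optimal tree for arbitrary responses.

**Theorem 5.3 (Near-Optimality).** Let $y^0\in[-1,1]^n$ and $0<\lambda\le1$, and let $\mathcal T^*$ attain $\operatorname{OPT}(y^0)$. Run LARCH on (1) with $s=2^d$ and $p=\lambda$. With probability at least $1-\gamma$, its output $\widehat{\mathcal T}$ satisfies
$$\operatorname{Obj}_y(\widehat{\mathcal T})\le\operatorname{Obj}_y(\mathcal T^*)=\operatorname{OPT}(y^0)\le\operatorname{OPT}(y)+2\|y-y^0\|.$$

Here $\mathbb E\|y-y^0\|^2=\sigma^2$, and $\sigma$ may be polynomially small. On the same event, the output is exactly optimal whenever $\mathcal T^*$ remains optimal after the shift.

**Corollary 5.4 (Proper Learning at Any Depth).** Fix $T$ and $\delta$, and let $x\in[-1,1]^k$ have $\delta$-overlap. Take any tree with at most $s$ leaves whose leaf models satisfy $|\beta_0|+\|\beta\|_1\le1$. Add $\sigma g_\ell$ to each intercept, and call the resulting function $F$. Examples are $(x,F(x)+e)$, where $(x,e)$ is independent of $g$, $|e|\le1$ and $\mathbb E[e\mid x]=0$. In time $\operatorname{poly}(k,s,1/\sigma,1/\varepsilon,1/\gamma)$ one can find, with probability at least $1-\gamma$, a piecewise linear tree $\widehat F$ with at most $s$ leaves and $\mathbb E_x(\widehat F-F)^2\le\varepsilon$.

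Greedy completions do not achieve this. In the next theorem CLARITree uses population losses and $\lambda=0$. Binary features are used only for splitting, as in the experiments of Wang et al.

**Theorem 5.5 (MSE Gap between CLARITree and the Optimum).** For all large $d$ and all $k\ge2d$, there are a binary feature distribution with $\frac1{10}$-overlap and a depth-$d$ tree with leaf values $\pm1$ for which the following holds. Shift the leaves by $\sigma g_\ell$, for any $\sigma\le1$. With probability $1-2^{-\Omega(d)}$, depth-$d$ CLARITree has MSE at least $1-2/d$, while the optimal MSE is $0$.

These results are proved in Appendix B.2.

## 6 Conclusion

Restarted lookahead matches a perturbed optimal regression tree in polynomial time, even when the features are strongly dependent. The result is theoretical: the polynomial has large degree, and we have run no experiments. It remains open whether the factor $(T+1)^{O(d)}$ or the exponent $1/\delta$ can be removed, and whether Corollary 5.4 holds without overlap.

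---

**Roadmap.** Appendix A analyzes one call to `Screen`. Appendix B proves the complexity and accuracy results. Appendix C verifies overlap for correlated Gaussian features.

## A Preliminaries on Screening

### A.1 Derivatives and Implementation

Fix a nonempty $Z$ and write $\eta=\eta_j$. Consider the distribution on the vectors $\pm z_B$, $B\in Z$, that gives $z$ weight proportional to $\exp(\langle v,z\rangle/\eta)$. Then $\nabla\Phi(v)$ is its mean divided by $\eta$, and $\nabla^2\Phi(v)$ is its covariance divided by $\eta^2$. The third derivative is its third central moment divided by $\eta^3$. Hence
$$\Phi\ge0,\qquad\|\nabla\Phi\|\le\eta^{-1},\qquad0\preceq\nabla^2\Phi\preceq\eta^{-2}I,$$
and the Hessian is $8\eta^{-3}$-Lipschitz in operator norm.

The minimizer $r=r(Y)$ satisfies $Y=r+\nabla\Phi(r)$. By the inverse function theorem it is smooth in $Y$, with derivative
$$Dr=(I+K)^{-1}.\tag{2}$$

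*Proof of Remark 4.1.* The objective is $1$-strongly convex and $(1+\eta^{-2})$-smooth, and $\|Y-r\|\le\eta^{-1}$. Gradient descent started at $Y$ therefore comes within $\epsilon$ of $r$ in $O(\eta^{-2}\log(1/\eta\epsilon))$ steps, each costing $O(|Z|n)$.

The map $K\mapsto(I+K)^{-1}$ is $1$-Lipschitz on positive semidefinite operators. The resulting errors are thus at most $8\eta^{-3}\epsilon$ in each sensitivity and $8n\eta^{-3}\epsilon$ in $\operatorname{df}$. Take $\epsilon=\alpha^2\eta^3/(64n)$. Forming the Hessian, factoring $I+K$ and evaluating the estimates cost $O(|Z|n^2+n^3)$. Finally, $\eta^{-2}$ and $\alpha^{-2}$ are at most $m$. ∎

**Lemma A.1 (Kept Boxes Lie near a Subspace).** For each call to `Screen`, there is a subspace of dimension at most $m$ that is within distance $\alpha$ of $z_B$ for every returned $B$.

*Proof.* If anything is returned, then $\operatorname{df}\le m/2$. Let $V$ be spanned by the eigenvectors of $K$ with eigenvalue above $1$. Each contributes more than $\frac12$ to $\operatorname{df}$, so $\dim V\le m$. On $V^\perp$ we have $(I+K)^{-1}\succeq\frac12I$. Hence $\operatorname{dist}(z_B,V)^2\le2\operatorname{sens}(B)\le\alpha^2$. ∎

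### A.2 Screening Adaptively Chosen Candidates

Let $\mathcal F_j$ be the $\sigma$-field generated by $Y_1,\dots,Y_j$. Call an invocation `Screen`$(Z,j)$ *admissible* if $Z$ is $\mathcal F_{j-1}$-measurable. The calls in line 3 of Algorithm 1 are admissible. So are those inside `Rollout`$(B)$ for any *fixed* box $B$. We regard this rollout as defined whether or not LARCH runs it. When $Z$ is empty, set $\operatorname{df}=0$.

**Lemma A.2 (Residuals and Degrees of Freedom).** In any call, every $B\in Z$ satisfies
$$\frac{|\langle r,z_B\rangle|}{\eta_j}\le\log(2N)+\frac12\|y\|^2+\max_{B'\in\mathcal B}|\langle\xi_j,z_{B'}\rangle|.\tag{3}$$
In an admissible call, $\mathbb E\operatorname{df}\le3\eta_j^{-2}$.

*Proof.* Drop the index $j$. Comparing the minimizer with $v=\eta\xi$ gives $\Phi(r)\le\frac12\|y\|^2+\Phi(\eta\xi)$. The bounds $\frac12e^{|t|}\le\cosh t\le e^{|t|}$ then give (3).

Put $h=Y-r=\nabla\Phi(r)$. By convexity and $\Phi\ge0$,
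$$\Phi(2\eta\xi)\ge\langle h,2\eta\xi-r\rangle=\langle h,\eta\xi+h-y\rangle .$$
Therefore $\langle h,\eta\xi\rangle\le\Phi(2\eta\xi)+\|y\|^2/4$.

Condition on $y$ and $\mathcal F_{j-1}$. This fixes $Z$ and leaves $\xi$ standard Gaussian for our inner product. Jensen's inequality gives $\mathbb E\,\Phi(2\eta\xi)\le\log e^2=2$. The map $h$ is bounded, and by (2) its derivative is $K(I+K)^{-1}$. Gaussian integration by parts (Stein's identity) gives $\mathbb E\langle h,\eta\xi\rangle=\eta^2\,\mathbb E\operatorname{df}$. Remove the conditioning and use $\mathbb E\|y\|^2\le2$. ∎

Let $v$ be a node of $\mathcal T^*$. A call `Screen`$(Z,j)$ *misses* $v$ if
$$v\in Z,\qquad|\langle r,z_v\rangle|\le\Lambda\eta_j,\qquad\operatorname{sens}(v)>\alpha^2/4 .$$
For an admissible call, this event is $\mathcal F_j$-measurable.

**Lemma A.3 (Hidden Nodes Are Rarely Missed).** For an admissible call and a node $v\in\mathcal B$ of $\mathcal T^*$,
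$$\Pr(\text{the call misses }v\mid\mathcal F_{j-1})\le q.$$

*Proof.* Let $\bar g$ be the average of $g_\ell$ over the $s_v\le s$ leaves under $v$. Let $g^\perp$ be $g$ with $\bar g$ subtracted on those leaves. Then $\bar g$ and $g^\perp$ are independent. Write $y=y^\perp+tz_v$, where $y^\perp$ is determined by $g^\perp$ and $t=\sigma\bar g\|\mathbf 1_v\|$. The variable $t$ is Gaussian with variance
$$\sigma^2\|\mathbf 1_v\|^2/s_v\ge\sigma^2p/s=\eta_0^2 .$$

Condition on $g^\perp$, $\mathcal F_{j-1}$ and $\xi_j$. Each earlier copy $Y_i$ observes $t$ with independent Gaussian noise of variance $\eta_i^2$. So $t$ is still Gaussian, with inverse variance at most $\sum_{i=0}^{j-1}\eta_i^{-2}\le2\eta_{j-1}^{-2}$. Its conditional density is therefore at most $1/\eta_{j-1}$.

The set $Z$ is now fixed, and we may assume $v\in Z$. Define
$$\rho(t)=\bigl\langle r(y^\perp+\eta_j\xi_j+tz_v),z_v\bigr\rangle .$$
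By (2), $\rho'(t)$ equals $\operatorname{sens}(v)$ at that value of $t$, and it is positive. Hence $\{t:|\rho(t)|\le\Lambda\eta_j\}$ is an interval, over which $\rho'$ integrates to at most $2\Lambda\eta_j$. The part of this interval where $\rho'>\alpha^2/4$ has length at most $8\Lambda\eta_j/\alpha^2$. Its conditional probability is at most $8\Lambda/(\alpha^2A)=q$. ∎

There are finitely many nodes, so the lemma also holds when $v$ is chosen as a function of $Y_1,\dots,Y_{j-1}$.

## B Detailed Theoretical Analysis

### B.1 Complexity Analysis

By Lemma A.1, we need to bound the number of boxes near a subspace. Let $P$ be the law of the vector of bins, and assume $\delta$-overlap. A *$\delta$-subset* of a set keeps each element independently with probability $\delta$.

**Lemma B.1 (Distance from Other Boxes).** Let $B,B_1,\dots,B_J$ be boxes with $P(B)>0$, and let $U$ be a $\delta$-subset of $\operatorname{supp}B$. In $L^2(P)$,
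$$\operatorname{dist}\Bigl(\frac{\mathbf 1_B}{\sqrt{P(B)}},\ \operatorname{span}_a\mathbf 1_{B_a}\Bigr)^2\ \ge\ \theta:=\Pr\bigl(U\not\subseteq\operatorname{supp}B_a\text{ for all }a\bigr).$$

*Proof.* Assume $\theta>0$. We construct a function that is orthogonal to every $\mathbf 1_{B_a}$ and correlated with $\mathbf 1_B$.

Put $S=\operatorname{supp}B$ and $\omega=\delta/(1-\delta)$. For each $f\in S$, choose an end bin $e_f\notin I_f$. For a bin vector $x\in B$ and $W\subseteq S$, let $x^W$ be $x$ with coordinate $f$ changed to $e_f$ for every $f\in W$. Let $\nu_W$ be the image under $x\mapsto x^W$ of the unnormalized restriction of $P$ to $B$.

With all other coordinates fixed, overlap shows that $I_f$ has at most $\omega^{-1}$ times the probability of $e_f$. Applying this one coordinate at a time gives $\nu_W\le\omega^{-|W|}P$. Each $\nu_W$ has total mass $P(B)$. Their supports are disjoint, because $x^W$ violates exactly the constraints in $W$. For any weights $\pi$, the function $\psi=\sum_W\pi(W)\,d\nu_W/dP$ therefore satisfies
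$$\mathbb E_P[\psi\mathbf 1_B]=\pi(\emptyset)P(B),\qquad\mathbb E_P\psi^2\le P(B)\sum_W\pi(W)^2\omega^{-|W|}.\tag{4}$$

Let $\mu(W)=(1-\delta)^{|S|}\omega^{|W|}$ be the law of a $\delta$-subset of $S$. The biased Fourier characters
$$\chi_U(W)=(\sqrt\omega)^{|U\setminus W|}\,(-1/\sqrt\omega)^{|U\cap W|},\qquad U\subseteq S,$$
are orthonormal under $\mu$. Let $\mathcal U$ consist of the sets $U\subseteq S$ contained in no $\operatorname{supp}B_a$, so that $\mu(\mathcal U)=\theta$. Choose
$$\pi(W)=\mu(W)\sum_{U\in\mathcal U}\omega^{|U|/2}\chi_U(W).$$
Then $\pi(\emptyset)=\theta$. By orthonormality,
$$\sum_W\pi(W)^2\omega^{-|W|}=(1-\delta)^{|S|}\sum_W\frac{\pi(W)^2}{\mu(W)}=(1-\delta)^{|S|}\sum_{U\in\mathcal U}\omega^{|U|}=\theta .$$

For fixed $x$, the function $W\mapsto\mathbf 1_{B_a}(x^W)$ depends only on $W\cap\operatorname{supp}B_a$. It is therefore orthogonal to $\chi_U$ for every $U\in\mathcal U$, and
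$$\mathbb E_P[\psi\mathbf 1_{B_a}]=\sum_{x\in B}P(x)\sum_W\pi(W)\mathbf 1_{B_a}(x^W)=0 .$$
By Cauchy–Schwarz and (4), the squared distance is at least $\theta^2P(B)/(\theta P(B))=\theta$. ∎

**Lemma B.2 (A Well-Separated Subfamily).** Let $\mathcal S$ be a family of at least $2(48cm2^d)^c$ distinct sets, each of size at most $d$. Then there are $3m$ members such that a $\delta$-subset of any one of them, with probability at least $1/(2c)$, is contained in none of the others.

*Proof.* Put $\zeta=1/(48cm)$. Call a set *popular* if it is contained in at least a $\zeta$ fraction of the members. Each member has at most $2^d$ subsets, so at most $2^d/\zeta$ sets are popular. Hence at most $(2^d/\zeta)^c\le|\mathcal S|/2$ members are unions of $c$ popular sets. Call the other members *generic*.

Color the elements of a generic member independently and uniformly with $c$ colors. Some color class must be unpopular. By symmetry, a $(1/c)$-subset is unpopular with probability at least $1/c$. Supersets of unpopular sets are unpopular and $\delta\ge1/c$, so the same bound holds for a $\delta$-subset.

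Draw $S_1,\dots,S_{6m}$ independently and uniformly from the generic members. Given this draw, let $\epsilon_a$ be the probability that a $\delta$-subset of $S_a$ is unpopular and lies in some $S_{a'}$ with $a'\ne a$. An unpopular set lies in a random generic member with probability at most $2\zeta$. Thus $\mathbb E\epsilon_a\le12m\zeta=1/(4c)$.

By Markov's inequality, $\epsilon_a\le1/(2c)$ with probability at least $\frac12$. Some draw therefore has $3m$ such indices. Each has the required property, since $1/c-\epsilon_a\ge1/(2c)$. In particular, the corresponding sets are distinct. ∎

**Lemma B.3 (Few Boxes Lie near Any Subspace).** Define
$$M=2(T+1)^{2d}(48cm2^d)^c,\qquad\epsilon_0=\frac p{72cm^2},\qquad n_0=\frac{\log(2N^2/\gamma)}{2\epsilon_0^2}.$$
If $n\ge n_0$, then with probability at least $1-\gamma$ over the rows, every subspace of $\mathbb R^n$ of dimension at most $m$ is within distance $\alpha$ of $z_B$ for at most $M$ boxes $B\in\mathcal B$.

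*Proof.* Let $\widehat P$ be the empirical law. By Hoeffding's inequality, with probability at least $1-\gamma$,
$$|\widehat P(B\cap B')-P(B\cap B')|\le\epsilon_0$$
for all boxes $B,B'$ of support size at most $d$. Assume this. Then $P(B)\ge\widehat P(B)/2\ge p/2$ for every $B\in\mathcal B$.

Suppose that more than $M$ boxes lie within $\alpha$ of one such subspace. At most $(T+1)^{2d}$ boxes share a support, so Lemma B.2 applies to their supports. Choose one of the boxes for each of the $3m$ supports it gives, and call them $B_1,\dots,B_{3m}$.

Let $H$ and $\widehat H$ be the population and empirical Gram matrices of their indicators. Let $G$ and $\widehat G$ be the same matrices normalized to have unit diagonal. The reciprocal of $(G^{-1})_{aa}$ is the squared distance of the $a$th vector from the span of the others. So Lemma B.1 shows that $G$ is invertible and $(G^{-1})_{aa}\le2c$. Consequently
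$$\lambda_{\min}(H)\ge\frac{p/2}{\operatorname{tr}G^{-1}}\ge\frac p{12cm}.$$

Also $\|\widehat H-H\|_{\mathrm{op}}\le3m\epsilon_0=p/(24cm)$, so $\widehat H\succeq H/2$. It follows that
$$(\widehat G^{-1})_{aa}=\widehat P(B_a)(\widehat H^{-1})_{aa}\le2\,\frac{\widehat P(B_a)}{P(B_a)}\,(G^{-1})_{aa}\le8c,$$
and hence $\operatorname{tr}\widehat G^{-1}\le24cm$.

The matrix $\widehat G$ is the Gram matrix of $3m$ vectors that lie within $\alpha$ of a subspace of dimension at most $m$. By the Eckart–Young theorem, its $2m$ smallest eigenvalues sum to at most $3m\alpha^2$. Apply Cauchy–Schwarz to these eigenvalues and their reciprocals:
$$4m^2\le3m\alpha^2\cdot24cm=3.6\,m^2 .$$
This is a contradiction. ∎

**Proof of Theorem 5.1.** The parameter choices give
$$\eta_{4b}^{-2}=\frac s{\sigma^2p}\Bigl(\frac{32\Lambda}{\alpha^2}\Bigr)^{8b}\Bigl(\frac{6s(b+1)}\gamma\Bigr)^8,\qquad \Lambda=O\bigl(d\log(2kT)+\log(2s/\gamma)\bigr).$$
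Since $\sqrt d\,\log t\le d+\log^2t$, the middle factor is $\exp\bigl(O(d+\log^2(\Lambda/\delta))\bigr)$. Since $\exp\bigl(O((\log\log t)^2)\bigr)=t^{o(1)}$, this factor is $Q^{O(1)}k^{o(1)}$. The same bound follows for $m$ and $n_0$, and
$$M\le(T+1)^{2d}Q^{O(1/\delta)}k^{o(1)}.$$

On the event of Lemma B.3, Lemma A.1 shows that every call to `Screen`, admissible or not, returns at most $M$ boxes. Thus $L$ and every rollout contain at most $M'=1+2bM$ boxes. Computing each rollout once requires at most $2b(M'+1)$ calls in total, and each call has $|Z|\le\max(2kTM',M'^2)$. Remark 4.1 bounds their cost.

For line 4, let $V(B,h)$ be the best objective on $B$ with $h$ levels left. If $h=0$ or $B\notin L$, this is the leaf objective. Otherwise it is the minimum of the leaf objective and, over all splits, the sum of the children's values at $h-1$. The rank-one Cholesky sweep of Wang et al. gives the leaf objectives of all children of one box in $O((n+T)k^3)$ operations. Adding these costs proves the theorem. ∎

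### B.2 Accuracy Analysis

#### B.2.1 LARCH Lists the Hidden Nodes

**Proof of Theorem 5.2.** Consider the $2b$ outer calls, together with the calls inside `Rollout`$(v)$ for each node $v\in\mathcal B$ of $\mathcal T^*$. The tree has at most $2s-1$ nodes, so there are at most $4bs$ such calls. All are admissible. We exclude three events, each of probability at most $\gamma/3$.

*Large degrees of freedom.* By Lemma A.2 and Markov's inequality, some call has $\operatorname{df}>m/4$ with probability at most $4bs\cdot12/(m\eta_{4b}^2)\le\gamma/3$.

*Large residuals.* Put $u=\sqrt\Lambda-1$. The variables $g_\ell$ and $\langle\xi_j,z_B\rangle$ are standard Gaussian, and there are at most $s+4bN$ of them. Except with probability $\gamma/3$, all are at most $u$ in absolute value. Then $\|y\|\le1+u$, and the right side of (3) is at most
$$\tfrac12u^2+\tfrac12(1+u)^2+u\le\Lambda .$$

Outside these two events, each of our calls returns every node of $\mathcal T^*$ in its input that it does not miss.

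*Many misses.* Fix a node $v$ of depth $h\le d$ and mass at least $p$. Let $v_0,\dots,v_h=v$ be its path from the root. All these nodes lie in $\mathcal B$. Define checkpoints $w_i=v_{\min(ib,h)}$ for $0\le i\le b$. Since $b^2\ge d$, we have $w_b=v$.

For $i<b$, consider `Rollout`$(w_i)$. While $w_{i+1}\notin E$, let the *target* of a round be the successor of the deepest node in $E$ on the path from $w_i$ to $w_{i+1}$. The target belongs to $Z$ and is determined by the earlier copies. By Lemma A.3 and successive conditioning, any $b$ specified rounds all have targets and miss them with probability at most $q^b$. So at least $b$ of the $2b$ rounds miss with probability at most
$$\binom{2b}bq^b\le(4q)^b .$$

In the outer loop, while $v\notin L$, let the target be the checkpoint after the deepest checkpoint in $L$. By definition, a target outside $Z$ is not missed. The same bound $(4q)^b$ applies.

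A union bound over these $b+1$ loops and all choices of $v$ gives $2s(b+1)(4q)^b=\gamma/3$.

*Conclusion.* Suppose none of the three events occurs. Boxes are never removed from $E$, so every round of `Rollout`$(w_i)$ that has a target and does not miss it advances by at least one level. Fewer than $b$ of the $2b$ rounds miss, and at most $b$ advances are needed. Hence $w_{i+1}\in\texttt{Rollout}(w_i)$ for every $i<b$.

It follows that each outer target belongs to $Z$. The same count, applied to checkpoints, shows that $v\in L$. ∎

#### B.2.2 Near-Optimality and Proper Learning

**Proof of Theorem 5.3.** Replace the subtree at an internal node of $\mathcal T^*$ by a leaf that predicts zero. The penalty falls by at least $\lambda$, and the loss on $y^0$ rises by at most the node's mass. By optimality, every internal node has mass at least $\lambda$. Theorem 5.2 then makes $\mathcal T^*$ feasible in line 4, which gives the first inequality.

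The unpenalized intercepts of $\mathcal T^*$ absorb the shifts exactly, which gives the equality.

For any fixed tree, the fitted ridge loss is a quadratic form in the responses that lies between $0$ and $\|\cdot\|^2$. Expanding it at $y^0$ gives
$$\operatorname{Obj}_y(\mathcal T)\ge\operatorname{Obj}_{y^0}(\mathcal T)-2\|y^0\|\,\|y-y^0\| .$$
Minimizing over $\mathcal T$ gives the last inequality. ∎

**Proof of Corollary 5.4.** Set
$$R=1+\sqrt{2\log(10s/\gamma)},\qquad p=\frac\varepsilon{4sR^2},\qquad d=1+\Bigl\lceil\frac T\delta\log\frac1p\Bigr\rceil ,$$
where we may assume $\varepsilon\le1$. Except with probability $\gamma/5$, every shifted leaf model has $\ell_1$-norm at most $R$.

Cut each path at its first node of probability below $2p$, and predict zero there. The truncated tree has at most $s$ leaves and excess risk at most $2psR^2=\varepsilon/2$.

Overlap gives $P(B)\le(1-\delta)^{|\operatorname{supp}B|}$, and a path splits each feature at most $T$ times. So the truncated tree has depth at most $d$. With polynomially many samples, its internal nodes all have empirical mass at least $p$, except with probability $\gamma/5$.

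Apply Theorems 5.1 and 5.2 to the halved responses, with parameters $\sigma/2$ and $\gamma/5$. For fixed $T$ and $\delta$, the quantity $(T+1)^d$ is polynomial in $1/p$. So in polynomial time we obtain a list containing all these internal nodes.

Run the dynamic program with the number of leaves as an extra state, allowing at most $s$. Fit each leaf by least squares over the $\ell_1$-ball of radius $R$, to additive accuracy $\varepsilon/(4s)$.

Condition on $g$. Use the Rademacher bound for $\ell_1$-constrained linear models with a bounded Lipschitz loss (Shalev-Shwartz and Ben-David, 2014, Chapter 26), and take a union bound over boxes. Except with probability $\gamma/5$, the empirical and population losses of every such model on every box of support size at most $d$ differ by
$$O\Bigl(R^2\sqrt{\log(kN/\gamma)/n}\Bigr).$$
For polynomial $n$, this is at most $\varepsilon/(8s)$. The output then has excess risk at most $\varepsilon/2+2\cdot\varepsilon/8+\varepsilon/4=\varepsilon$. The five failure probabilities sum to $\gamma$. ∎

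#### B.2.3 An MSE Gap for CLARITree

**Data Generating Process.** Let $u\in\{\pm1\}^d$ be uniform, and let $\chi=\prod_iu_i$. Given $u$, let the *decoys* $w_1,\dots,w_d$ be independent signs with mean $\chi/d$. All other features are independent uniform signs. The response is $y=\chi+\sigma g_u$, which the complete tree on $u$ fits exactly.

Given the other features, the odds of either value of $u_i$ are at most $\bigl(\frac{d+1}{d-1}\bigr)^d\le9$. Every other feature takes each value with conditional probability at least $\frac14$. So the distribution has $\frac1{10}$-overlap.

**Proof of Theorem 5.5.** Put $\epsilon=2^{-d/4}$. Fix the value of $\chi$ and at most two coordinates of $u$, and average $\sigma g_u$ over the consistent $u$. There are $O(d^2)$ such averages, each with variance at most $2^{3-d}$. By Chebyshev's inequality, all are at most $\epsilon$ in absolute value with probability $1-2^{-\Omega(d)}$. Assume this, and take $d$ large enough that $6\epsilon<1/(8d^2)$.

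Consider a node that fixes at most two coordinates of $u$, and put $a=\mathbb E[\chi\mid\text{node}]$. This number depends only on the decoys fixed at the node, and the odds bound gives $|a|\le\frac45$. The decoys depend on $u$ only through $\chi$, so $|\mathbb E[y\mid\text{node}]-a|\le\epsilon$. A subtree whose leaves all fix at most two coordinates of $u$ therefore has conditional MSE within $3\epsilon$ of
$$\mathbb E[y^2\mid\text{node}]-\mathbb E[a_{\text{leaf}}^2\mid\text{node}].\tag{5}$$

Observing a new decoy $w$ changes $a$ to $(a+w/d)/(1+aw/d)$, and the value $w$ has probability $(1+aw/d)/2$. The split thus raises the mean of $a^2$ by
$$\frac{(1-a^2)^2}{d^2-a^2}\in\Bigl[\frac1{8d^2},\frac1{d^2}\Bigr].\tag{6}$$
At a node that fixes at most one coordinate of $u$, every other split leaves $a$ unchanged. By (5) and (6), the greedy completion from such a node splits only on decoys and uses its whole depth budget.

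Now consider CLARITree at a node that fixes only decoys and has $h$ levels left. A decoy split, completed greedily, observes $h$ new decoys on every path. Any other split observes $h-1$. By exchangeability, it does not matter in (5) which decoys are observed. So by (6), every decoy split scores better than every other split, by at least $1/(8d^2)-6\epsilon>0$.

By induction, the returned tree uses only decoys. Its value of $\mathbb E\,a_{\text{leaf}}^2$ is at most $1/d$ by (6), while $\mathbb Ey^2\ge1-2\epsilon$. By (5), its MSE is at least $1-1/d-5\epsilon\ge1-2/d$. ∎

## C Overlap for Correlated Gaussian Features

Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma_{ij}=\rho^{|i-j|}$ and $|\rho|<1$, and let all thresholds lie in $[-\tau,\tau]$. Given the other coordinates, $x_j$ is normal with variance between $(1-\rho^2)/(1+\rho^2)$ and $1$. Its mean $\mu_j$ is a linear combination of its neighbors, with absolute coefficients summing to at most $\theta=2|\rho|/(1+\rho^2)<1$.

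Condition on the bins of all features except $f$. Given the other coordinates, $x_j$ now follows the same normal law, truncated to an interval that meets $[-\tau,\tau]$. Its mode is at most $|\mu_j|+\tau$ in absolute value. Its distance from the mode is stochastically dominated by a standard half-normal variable.

Hence $H=\max_j\mathbb E|x_j|$ satisfies $H\le\theta H+\tau+1$. By Markov's inequality, $|\mu_f|\le2(\tau+1)/(1-\theta)$ with probability at least $\frac12$. On this event, both end bins of feature $f$ have probability bounded below in terms of $\rho$ and $\tau$. So $\delta$-overlap holds with $\delta$ independent of $k$. ∎
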